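# Design-based spatial interpolation with unrestricted cross-validation: consistency and, under uniform random sampling, asymptotic optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse distance weighting gives each observation a weight proportional to its distance raised to the power $-\alpha$. Design-based consistency with a data driven $\alpha$ is known when the selected value is forced to exceed a constant larger than 2. This paper studies leave-one-out cross-validation over the whole range $[0,\infty]$, for a bounded non-constant surface on a connected planar Lipschitz region. If the surface is continuous almost everywhere, and the design spreads the sample without producing too many close pairs, the interpolator is shown to be consistent at continuity points. For continuous populations under uniform random sampling, it is asymptotically as precise, in integrated squared error, as the best interpolator of the family, with no continuity or smoothness assumption. Under the same scheme, if the surface has a square integrable gradient, the selected parameter converges in probability to 3. The mean integrated squared error is then asymptotically smaller than that of every fixed $\alpha$, and smaller than that of the nearest neighbor interpolator by the factor $\mathrm B(1/3,1/3)\approx5.30$.

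**Keywords** Asymptotic optimality · Inverse distance weighting interpolator · Leave-one-out cross-validation · Pointwise and uniform consistency · Spatial populations

## 1 Introduction

Maps of soil properties, pollutants and forest attributes are usually drawn from measurements taken at a limited number of locations. Inverse distance weighting (IDW; Shepard 1968) fills in the rest of the region by averaging the measurements with weights proportional to $d^{-\alpha}$, where $d$ is the distance from the target location. The limiting case $\alpha=\infty$ is the nearest neighbor (NN) interpolator. In applications, $\alpha$ is often left at the value 2 or selected by leave-one-out cross-validation (LOOCV).

In the design-based approach the surface is fixed and only the sample is random. Consistency was established by Fattorini et al. (2018a, b, 2019) for fixed $\alpha>2$ and by Fattorini et al. (2021) for $\alpha=\infty$. Interpolators using auxiliary information were treated by Fattorini et al. (2026). The closest work to the present one is Fattorini et al. (2023), whose Proposition 1 extends consistency to any data driven value $\hat\alpha$ bounded below by a constant $\alpha_0>2$. Their argument uses only this lower bound. It therefore does not say whether LOOCV needs the restriction, or whether LOOCV selects a good value.

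Outside survey sampling, results are available for fixed $\alpha$. Farwig (1986) obtained orders of approximation for regularly spread nodes, and the value 3 already appears there as the threshold for first-order accuracy in the plane. With independent locations and noisy responses, Devroye et al. (1998) proved consistency when $\alpha$ equals the dimension, Mitra and Sire (2021) derived the corresponding logarithmic rates, and Barzilai et al. (2025) studied the other exponents. The classical optimality theorems for cross-validation (Härdle and Marron 1985; Li 1987) concern noisy regression. For exact data, Bartel and Hielscher (2022) bounded the difference between the LOOCV score and the risk in terms of uniform errors, with an application to compactly supported weights and Lipschitz functions on the circle. None of these results gives the optimality or the limit of the cross-validated IDW parameter.

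This paper removes the restriction on $\hat\alpha$ for almost everywhere continuous surfaces, under two design conditions met by common schemes. Under uniform random sampling of a continuous population, it strengthens consistency to asymptotic optimality for every bounded non-constant surface. For surfaces with a square integrable gradient it also finds, under that scheme, the limit of $\hat\alpha$ and the exact asymptotic error.

Section 2 fixes the notation and Sect. 3 introduces the interpolator and the design conditions. The results on the selected parameter are in Sect. 4, and the estimation of precision is considered in Sect. 5. Section 6 concludes. The propositions and their proofs are in the Appendices.

## 2 Notation and setting

The study region $A\subset\mathbb R^2$ is the closure of a bounded connected open set with Lipschitz boundary. Its diameter is $D$ and, after a change of units, its Lebesgue measure is $\lambda(A)=1$. Write $A(p,r)=\{q\in A:\|q-p\|\le r\}$. Then $\lambda(A(p,r))\ge cr^2$ for $p\in A$ and $r\le D$.

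The surface $f$ is a bounded Borel function, rescaled to take values in $[0,1]$. **Throughout, $f$ is not almost everywhere constant.** The space of square integrable functions on $A$ with square integrable weak gradient is denoted by $H^1$.

The sample consists of distinct locations $P_i\in A$ with recorded values $Y_i$. For continuous populations and finite populations of units, $Y_i=f(P_i)$, and we put $\bar p=p$ and $\delta_n=0$. For finite populations of areas, $A$ is partitioned into areas of diameter at most $\delta_n\to0$, each containing its centroid. In that case $P_i$ is the centroid of a sampled area, $Y_i$ is the mean of $f$ over it, and $\bar p$ is the centroid of the area containing $p$.

The sample size is $n\to\infty$. Random sizes are allowed if their ratio to $n$ tends to one in probability. Uniform random sampling (URS) means that $P_1,\dots,P_n$ are independent and uniform on $A$.

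We put $h=n^{-1/2}$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $\alpha$ in the stated range, or on locations. Inequalities are understood for $n$ large enough.

## 3 The IDW interpolator and the sampling design

If $\bar p$ is sampled, the interpolator returns the value recorded there. Otherwise

$$
\hat f_\alpha(p)=\sum_i w_iY_i,\qquad w_i=\frac{\|P_i-\bar p\|^{-\alpha}}{\sum_l\|P_l-\bar p\|^{-\alpha}},\tag{1}
$$

and $\hat f_\infty$ is the limit as $\alpha\to\infty$. The subscript $-i$ indicates that the $i$-th location has been deleted. The LOOCV score is

$$
CV_n(\alpha)=\frac1n\sum_i\{Y_i-\hat f_{\alpha,-i}(P_i)\}^2 .\tag{2}
$$

It is continuous on $[0,\infty]$. Let $\hat\alpha$ be its smallest minimizer on this whole interval, and call $\hat f_{\hat\alpha}$ the data driven (DD) interpolator.

Let $N(p,r)$ be the number of sampled locations in $A(p,r)$. The first design condition requires the sample to be spread over the region:

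$$
\Pr\{N(p,r)\ge cnr^2\}\to1\qquad\text{for each }p\in A,\ 0<r\le D.\tag{3}
$$

The second limits the number of close pairs:

$$
E\,\mathrm{Card}\{(i,j):i\ne j,\ \|P_i-P_j\|\le r\}\le Cn^2r^2\qquad\text{for all }r>0.\tag{4}
$$

Both conditions hold under URS. They also hold under tessellation stratified sampling (TSS) with equal-sized strata of diameter $O(h)$, and under systematic grid sampling (SGS) with square cells. Indeed, in both schemes a fixed disc contains order $nr^2$ whole cells. Under TSS the density of pairs is at most $n^2$, and under SGS the sample is a lattice.

For a finite population of size $N$, suppose that the $N$ locations themselves satisfy (3) and (4) with $N$ in place of $n$, as regular grids do. Suppose also that the inclusion probabilities satisfy $cn/N\le\pi_j\le Cn/N$ and $\pi_{jk}\le\pi_j\pi_k$. Then (4) is immediate and (3) follows from Chebyshev's inequality. This covers simple random sampling without replacement, one-per-stratum sampling with equal strata, and 3P (Poisson) sampling with probabilities bounded away from zero.

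## 4 The choice of the smoothing parameter

### 4.1 Consistency

Suppose that (3) and (4) hold and that $f$ is continuous almost everywhere. Proposition 1 in Appendix A shows that LOOCV discards the small values of $\alpha$ by itself:

$$
\Pr(\hat\alpha\le\beta)\to0\qquad\text{for every }\beta<2.\tag{5}
$$

It also shows that, for every compact set $K$ of continuity points of $f$,

$$
E\sup_{p\in K}|\hat f_{\hat\alpha}(p)-f(p)|\to0.\tag{6}
$$

Thus the DD interpolator is consistent at each continuity point, and uniformly consistent if $f$ is continuous. The proof of (6) applies to any selection rule satisfying (5), including the constant choice $\alpha=2$.

If $Y_i=f(P_i)$ and $f$ is Hölder continuous of order $s\in(0,1]$, then (5) holds for every $\beta<2+s$. In this case the restriction imposed by Fattorini et al. (2023) is met automatically, with probability tending to one.

### 4.2 Asymptotic optimality

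Consider now a continuous population under URS, and put

$$
ISE_n(\alpha)=\int_A\{\hat f_\alpha(p)-f(p)\}^2dp,\qquad R_n(\alpha)=E\,ISE_n(\alpha),\qquad R_n^*=\min_{\alpha\in[0,\infty]}R_n(\alpha).
$$

Proposition 2 in Appendix B is the main result. Without any regularity assumption on $f$, for both $Z_n=CV_n$ and $Z_n=ISE_n$,

$$
E\sup_{\alpha\in[0,\infty]}\Big|\frac{Z_n(\alpha)}{R_n(\alpha)}-1\Big|\to0 .\tag{7}
$$

Moreover,

$$
E\Big|\frac{ISE_n(\hat\alpha)}{R_n^*}-1\Big|\to0,\qquad E\Big|\frac{\min_\alpha ISE_n(\alpha)}{R_n^*}-1\Big|\to0 .\tag{8}
$$

Hence the DD interpolator is asymptotically as precise as the one that would be chosen knowing both the surface and the sample. In addition,

$$
E\,ISE_n(\hat\alpha)\le C\omega_n,\qquad \omega_n=n\int_A\int_{A(p,h)}\{f(q)-f(p)\}^2dq\,dp .\tag{9}
$$

By continuity of translations in $L^2$, $\omega_n$ always tends to zero. It is $O(n^{-s})$ for Hölder surfaces of order $s$. It is $O(n^{-1/2})$ for surfaces of bounded variation, such as those that are smooth apart from jumps along finitely many regular borders.

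The difficulty in (7) is that $R_n^*$ can be of order $1/n$, so that an oracle inequality with a remainder of order $1/n$ would not suffice. The proof distinguishes two cases. If $f\notin H^1$, then $nR_n^*\to\infty$. If $f\in H^1$, the relevant fluctuations of the score are $o(1/n)$.

### 4.3 The limit of the selected parameter

Still under URS, suppose that $f\in H^1$. Put $I_f=\int_A\|\nabla f\|^2$ and let $\mathrm B$ be the Beta function. By Proposition 3 in Appendix C, for every fixed $\alpha\in(3,\infty]$,

$$
nR_n(\alpha)\to\kappa(\alpha)I_f,\qquad \kappa(\alpha)=\frac1{2\pi\,\mathrm B(1-2/\alpha,\,1-2/\alpha)},\tag{10}
$$

whereas $nR_n(\alpha)\to\infty$ for $\alpha<3$. For the DD interpolator,

$$
\hat\alpha\to3\ \text{ in probability},\qquad nE\,ISE_n(\hat\alpha)\to\frac{I_f}{2\pi\,\mathrm B(1/3,1/3)}.\tag{11}
$$

Since $\kappa(\infty)=1/(2\pi)$, the asymptotic efficiency relative to the NN interpolator is $\mathrm B(1/3,1/3)\approx5.30$, whatever the surface in $H^1$. Finally,

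$$
\limsup_n\frac{E\,ISE_n(\hat\alpha)}{R_n(\alpha)}<1\qquad\text{for every fixed }\alpha\in[0,\infty].\tag{12}
$$

This includes $\alpha=3$, where the bias is not negligible.

## 5 Cross-validation estimation of precision

Fattorini et al. (2023) interpret the LOOCV score as a naive estimator of overall precision. Its minimum might be expected to be optimistic, because the same data are used to select $\alpha$. Under URS this effect vanishes asymptotically. For every surface considered in Sect. 4.2, Proposition 2 gives

$$
E\Big|\frac{CV_n(\hat\alpha)}{E\,ISE_n(\hat\alpha)}-1\Big|\to0.\tag{13}
$$

The overall precision of the map can therefore be estimated without resampling. Since (13) concerns the integrated error, it does not replace the pointwise bootstrap estimator of that paper.

## 6 Conclusions

Under (3) and (4), and for almost everywhere continuous surfaces, LOOCV needs no lower bound on $\alpha$ to give a consistent map. These assumptions differ from those of Fattorini et al. (2023), whose restricted result requires no control of close pairs.

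Results (7)–(13) are proved only for continuous populations under URS, where a deleted location behaves like a new one. They should not be transferred to TSS or SGS, for which deletion leaves a gap in the design. No rate is established for $\hat\alpha\to3$. The simulations of Fattorini et al. (2023), with $n\le100$, show gains over the NN interpolator well below the limit 5.30.

## Appendix A

**Proposition 1** *Let $f$ be continuous almost everywhere and let (3) and (4) hold. Then (5) and (6) hold. If moreover $Y_i=f(P_i)$ and $f$ is Hölder continuous of order $s\in(0,1]$, then (5) holds for every $\beta<2+s$. In this case, under URS and the TSS and SGS schemes of Sect. 3, $\hat f_{\hat\alpha}(p)-f(p)=O_P(n^{-s/2+\varepsilon})$ for each $p\in A$ and $\varepsilon>0$.*

*Proof* The weights are scale invariant, so in this proof we choose units with $D=1$. The sample size is at most $2n$ with probability tending to one, and its mean is $O(n)$ by (4). Put $d_{ij}=\|P_i-P_j\|$ and $\rho_i=\min_{j\ne i}d_{ij}$. The open discs with centers $P_i$ and radii $\rho_i/2$ are disjoint, so $\sum_i\rho_i^2\le C$.

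*Step 1: $E\,CV_n(\infty)\to0$.* Fix $\varepsilon>0$. The points where the oscillation of $f$ is at least $\varepsilon$ form a compact null set. Take a square grid of side $t$, so fine that the union $U$ of the squares within distance $t$ of this set has area at most $\varepsilon^2$. Let $N_U$ be the number of sampled locations in $U$. The Cauchy–Schwarz inequality over the squares and (4) give

$$
EN_U^2\le C(\varepsilon/t)^2(n^2t^2+n).
$$

By compactness, there is $\rho>0$ such that $f$ oscillates by at most $\varepsilon$ on $A(p,2\rho)$ for every $p\in A\setminus U$. When $\delta_n\le\rho$, the NN residual at $P_i$ is thus at most $\varepsilon$ in absolute value, unless $P_i\in U$ or $\rho_i>\rho$. At most $C/\rho^2$ indices have $\rho_i>\rho$. Hence $\limsup_nE\,CV_n(\infty)\le C\varepsilon$.

*Step 2: proof of (5).* For finite $\alpha$, put $S_i(\alpha)=\sum_{j\ne i}d_{ij}^{-\alpha}$ and $r_i(\alpha)=Y_i-\hat f_{\alpha,-i}(P_i)$. The usual symmetrization of a weighted graph Laplacian gives

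$$
\sum_iY_iS_i(\alpha)r_i(\alpha)=\frac12\sum_{i\ne j}d_{ij}^{-\alpha}(Y_i-Y_j)^2\ge\frac12\sum_{i,j}(Y_i-Y_j)^2 .
$$

The surface has two continuity points with different values. By (3), with probability tending to one,

$$
c\le n^{-2}\sum_iS_i(\alpha)|r_i(\alpha)|\qquad\text{for all finite }\alpha .\tag{A1}
$$

For $0\le\gamma<2$, let $J(\rho,\gamma)=n^{-2}\sum_{0<d_{ij}\le\rho}d_{ij}^{-\gamma}$. Summing (4) over dyadic shells gives $EJ(\rho,\gamma)\le C_\gamma\rho^{2-\gamma}$.

If $\alpha\le\beta<2$, the right side of (A1) is at most $J(\rho,\beta)+C\rho^{-\beta}CV_n(\alpha)^{1/2}$. Since $CV_n(\hat\alpha)\le CV_n(\infty)$, Step 1 and Markov's inequality yield $\limsup_n\Pr(\hat\alpha\le\beta)\le C_\beta\rho^{2-\beta}$. Let $\rho\to0$.

*Step 3: proof of (6).* Fix $\delta\in(0,1)$ and an integer $m\ge1$, and put $\beta=2-1/m$. By a finite covering of $A$, (3) holds simultaneously for all $p$, with a smaller $c$, at the radii $2^{-k}\delta$, $k=1,\dots,m$. On this event, with $d_i=\|P_i-\bar p\|$,

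$$
\sum_{d_i\le\delta}(\delta/d_i)^\beta\ge\sum_{k=1}^m(2^{k\beta}-2^{(k-1)\beta})N(\bar p,2^{-k}\delta)\ge cn\delta^2m .
$$

So, for every $\alpha\ge\beta$, the total weight of the locations with $d_i>\delta$ is at most $C/(\delta^2m)$. By (5), with probability tending to one, for all $p\in K$,

$$
|\hat f_{\hat\alpha}(p)-f(p)|\le\sup_{q\in A(p,\delta+2\delta_n)}|f(q)-f(p)|+\frac C{\delta^2m}.
$$

The errors are bounded by one. Letting $n\to\infty$, then $m\to\infty$, and finally $\delta\to0$ proves (6).

*Step 4: Hölder surfaces.* Let $2<\beta<2+s$, and allow the constants to depend on $\beta$. With probability tending to one, $CV_n(\infty)\le Cn^{-1}\sum_i\rho_i^{2s}\le Cn^{-s}$.

Call $i$ crowded if $S_i(\beta)>(\varepsilon h)^{-\beta}$, and let $M$ be the number of crowded indices. By (4), the expected number of indices with $\rho_i\le\varepsilon h$ is at most $Cn\varepsilon^2$, and

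$$
E\sum_{d_{ij}>\varepsilon h}d_{ij}^{-\beta}\le Cn^2(\varepsilon h)^{2-\beta}.
$$

Markov's inequality gives $EM\le Cn\varepsilon^2$.

For crowded $i$ and $\alpha\le\beta$, use the bound $S_i(\alpha)|r_i(\alpha)|\le C\sum_{j\ne i}d_{ij}^{s-\beta}$. On $\{\hat\alpha\le\beta\}$, inequality (A1) then gives

$$
c\le C\varepsilon^{-\beta}n^{(\beta-2-s)/2}+CJ(\rho,\beta-s)+C\rho^{s-\beta}M/n .
$$

Letting $n\to\infty$, $\varepsilon\to0$ and $\rho\to0$, in this order, proves $\Pr(\hat\alpha\le\beta)\to0$.

Finally, on $\{\hat\alpha>\beta\}$ the error at $p$ is at most $C(\min_id_i)^\beta\sum_id_i^{s-\beta}$. The three schemes have $\min_id_i=O_P(h)$ and uniform sampling intensity, so the sum has mean $O(n)$. The error is therefore $O_P(n^{1-\beta/2})$, and $\beta$ can be taken arbitrarily close to $2+s$. □

## Appendix B

**Proposition 2** *For a continuous population under URS, and for every bounded Borel surface that is not almost everywhere constant, (7), (8), (9) and (13) hold.*

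The proof uses five lemmas. Write $e(p)=\hat f_\alpha(p)-f(p)$, and note that $E\,CV_n(\alpha)=R_{n-1}(\alpha)$. Adding the $k$-th location to the others gives

$$
e(p)=w_k\{f(P_k)-f(p)\}+(1-w_k)e_{-k}(p).\tag{B1}
$$

In particular, $|e-e_{-k}|\le w_k$. Define

$$
Q_n=n\int_A\int_A(1+\|p-q\|/h)^{-5.05}\,|f(p)-f(q)|^4\,dq\,dp .
$$

Part (b) of the first lemma is a version of the criterion of Bourgain et al. (2001).

**Lemma 1**

*(a) For $t>4$, $\ n\int_A\int_A(1+\|p-q\|/h)^{-t}\{f(p)-f(q)\}^2dq\,dp\le C_t\,\omega_n$. In particular, $Q_n\le C\omega_n$.*

*(b) $\liminf_n n\omega_n>0$, and $n\omega_n\to\infty$ if $f\notin H^1$.*

*(c) If $f\in H^1$, then $nQ_n\to0$.*

*Proof* The Sobolev extension theorem and Poincaré's inequality give, for $g\in H^1$,

$$
\int_{A\cap(A-z)}\{g(p+z)-g(p)\}^2dp\le C\|z\|^2\|\nabla g\|_2^2 .\tag{B2}
$$

Let $f_h(p)$ be the average of $f(q)$ over $A$ with weight $(1-\|p-q\|/h)_+$. The total weight is at least $ch^2$, so

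$$
|f_h(p)-f(p)|+h\|\nabla f_h(p)\|\le Cn\int_{A(p,h)}|f(q)-f(p)|\,dq .
$$

Hence $\|f_h-f\|_2^2+h^2\|\nabla f_h\|_2^2\le C\omega_n$. Write $f=f_h+(f-f_h)$ and apply (B2) to $f_h$. The integral in (a) is then at most $C_t(h^2\|\nabla f_h\|_2^2+\|f-f_h\|_2^2)$, which proves (a).

Suppose that $n\omega_n\to M<\infty$ along a subsequence. Then $f_h\to f$ in $L^2$ with bounded gradients, so $f\in H^1$ and $\|\nabla f\|_2^2\le CM$. Since $A$ is connected and $f$ is not constant, $M>0$. This proves (b).

For (c), choose a Lipschitz $g$ with $\|\nabla(f-g)\|_2\le\varepsilon$. Let $\Delta$ denote the increment between $p$ and $q$. Since $|\Delta f|\le1$, we have $|\Delta f|^4\le8|\Delta g|^3+8|\Delta(f-g)|^2$. By (B2), $Q_n\le C_gh^3+C\varepsilon^2h^2$. □

**Lemma 2**

*(a) For $0\le\alpha\le3$, $\ R_n(\alpha)\ge c\,n^{-(\alpha-2)_+}/\log^2n$.*

*(b) For $2.9\le\alpha\le\infty$, $\ R_n(\alpha)+R_{n-1}(\alpha)\ge c\,\omega_n$.*

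*Proof* (a) Fix $p$. Let $\mathcal E$ be the event that $A(p,h)$ contains no sampled location, so that $\Pr(\mathcal E)\ge c$. Put $S=\sum_j\|P_j-p\|^{-\alpha}$. Given $\mathcal E$, the locations are independent and uniform outside $A(p,h)$. Therefore

$$
E[e(p)S\mid\mathcal E]=\frac{n\,\mathcal Lf(p)}{1-\lambda(A(p,h))},\qquad \mathcal Lf(p)=\int_{A\setminus A(p,h)}\frac{f(q)-f(p)}{\|q-p\|^{\alpha}}\,dq .\tag{B3}
$$

On $\mathcal E$ we have $S\le Cn^{(\alpha-2)_+/2}\sum_j\|P_j-p\|^{-2}$. The last sum has conditional mean $O(n\log n)$ and conditional variance $O(n^2)$. By the Cauchy–Schwarz inequality,

$$
\|\mathcal Lf\|_2^2\le Cn^{(\alpha-2)_+}(\log n)^2R_n(\alpha).
$$

On the other hand,

$$
\|\mathcal Lf\|_2\ge-\int_Af\,\mathcal Lf=\frac12\iint_{\|p-q\|>h}\frac{\{f(p)-f(q)\}^2}{\|p-q\|^\alpha}\,dq\,dp\ge c .\tag{B4}
$$

(b) Let $\mathcal E_n$ be the event that $P_n$ is the only sampled location in $A(p,h)$. By (B1),

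$$
E[w_n^2\{f(P_n)-f(p)\}^2;\mathcal E_n]\le2E[e^2;\mathcal E_n]+2E[e_{-n}^2;\mathcal E_n]\le\frac2nEe^2+\frac{2\pi}nEe_{-n}^2 .
$$

Here the first term is bounded by symmetry and the second by independence. Moreover,

$$
E[1/w_n\mid P_n,\mathcal E_n]\le1+Cn\int_{\|z\|>h}(h/\|z\|)^{2.9}dz\le C.
$$

By Jensen's inequality, the left side of the previous display is at least $c\int_{A(p,h)}\{f(q)-f(p)\}^2dq$. Multiply by $n$ and integrate over $p$. □

**Lemma 3** *For $Z=ISE_n$ or $Z=CV_n$, and every $\varepsilon>0$,*

$$
E\sup_{0\le\alpha\le2.9}\big(|Z(\alpha)-EZ(\alpha)|-\varepsilon EZ(\alpha)\big)_+=O(n^{-2}\log n).
$$

*Proof* Fix $\alpha\le2.9$. Let $Z^{(k)}$ be obtained by replacing $P_k$ with an independent copy $P_k'$. Put $\xi_k=(Z-Z^{(k)})_+^2$ and $V=\sum_k\xi_k$. We use the inequality

$$
\|Z-EZ\|_m\le C_m\|V\|_{m/2}^{1/2},\qquad m\ge2,\tag{B5}
$$

a variant of those of Boucheron et al. (2005).

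To verify (B5), let $\mathcal F_k=\sigma(P_1,\dots,P_k)$ and $D_k=E[Z-Z^{(k)}\mid\mathcal F_k]$. These are martingale differences with sum $Z-EZ$. By symmetry, $E[D_k^2\mid\mathcal F_{k-1}]\le2E[\xi_k\mid\mathcal F_{k-1}]$ and $\sum_kE|D_k|^m\le2EV^{m/2}$. Then (B5) follows from two inequalities of Burkholder (1973), the second valid for all non-negative $\xi_k$:

$$
E\Big|\sum_kD_k\Big|^m\le C_m\Big\{E\Big(\sum_kE[D_k^2\mid\mathcal F_{k-1}]\Big)^{m/2}+\sum_kE|D_k|^m\Big\},
$$

$$
\Big\|\sum_kE[\xi_k\mid\mathcal F_{k-1}]\Big\|_{m/2}\le C_m\Big\|\sum_k\xi_k\Big\|_{m/2}.
$$

Put $\rho=h\log n$. Let $\mathcal G$ be the event that each of the samples $(P_k)$ and $(P_k')$ has between $cnr^2$ and $Cnr^2$ locations in $A(p,r)$, for all $p\in A$ and $\rho\le r\le D$. Chernoff's bound, applied to a $\rho/4$-net of centers and to dyadic radii, shows that $\Pr(\mathcal G^c)$ decays faster than any power of $n$.

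A weight is at most the reciprocal of the number of locations that are no farther from the target. Thus, on $\mathcal G$, the weight at $p$ of a location $q$ is at most $C\varphi(p-q)$, where $\varphi(z)=\min(1,\rho^2/\|z\|^2)$. This remains true after one location is replaced and another deleted. With $\varphi_k(p)=\varphi(p-P_k)+\varphi(p-P_k')$, summation over dyadic shells gives, on $\mathcal G$,

$$
n\int_A\varphi_k+\sup_{p\in A}\sum_l\varphi_l(p)+\sum_i\varphi_k(P_i)\le C\log^3n .
$$

By (B1), replacing $P_k$ changes an error at $p$ by at most $C\varphi_k(p)$. Since $x^2-y^2\le2|x||x-y|$, the quantity $(Z-Z^{(k)})_+$ is at most

$$
C\int_A|e|\varphi_k\qquad\text{or}\qquad\frac1ne_{-k}(P_k)^2+\frac Cn\sum_{i\ne k}|e_{-i}(P_i)|\varphi_k(P_i),
$$

for $ISE_n$ and $CV_n$ respectively. In both cases the Cauchy–Schwarz inequality gives $V\le C\eta Z$ on $\mathcal G$, with $\eta=n^{-1}\log^6n$. Outside $\mathcal G$ we have $V\le n$. Hence (B5) yields

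$$
\|Z-EZ\|_m^2\le C_m\{\eta\,EZ+\eta\|Z-EZ\|_m+\eta^2\}.
$$

By Lemma 2(a), $EZ\ge n^{-0.91}$, and so $\|Z-EZ\|_m\le C_mn^{-0.03}EZ$. Taking $m=200$ gives $\Pr(|Z-EZ|>\varepsilon EZ)=O(n^{-6})$, uniformly in $\alpha\le2.9$.

Apply this bound on a grid of mesh $n^{-2}$, recalling that $0\le Z\le1$. Between grid points, use

$$
|\partial_\alpha e(p)|\le\log\big(D/\min_j\|P_j-p\|\big).
$$

The right side has mean $O(\log n)$. Hence the Lipschitz constant of $Z$ in $\alpha$ has mean $O(\log n)$, and the lemma follows. □

For larger $\alpha$, logarithmic factors must be avoided. Fix $2<b\le a$ and $p\in A$. For a URS sample of size $n$ or $n-1$, let $u_j=\|P_j-p\|/h$, with order statistics $u_{(j)}$. Define

$$
\psi_j=(1+u_j)^{-a},\qquad\chi_j=(1+u_j)^{-b},\qquad M_j=\sum_l(1+\|P_l-P_j\|/h)^{-b}\ge1,
$$

$$
W=1+u_{(2)}+\sum_j\chi_jM_j^2,\qquad T=1+\max_{j=1,2}\{\log(u_{(j+1)}/u_{(j)})\}^{-1/10}.
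$$

For $\alpha\ge a$,

$$
w_j\le(u_{(1)}/u_j)^a\le W^a\psi_j .\tag{B6}
$$

The bound $w_j\le W^a\psi_j$ also holds for the weights computed after deleting any one location, because the smallest scaled distance is then at most $u_{(2)}$.

**Lemma 4** *For each $m\geq 1$, $E[T^2W^m\mid P_1=q]\le C_m$, uniformly in $p\ne q$. Consequently, for every non-negative $\phi$,*

$$
E\Big[T^2W^m\sum_j\phi(P_j)\Big]\le C_m\,n\int_A\phi .\tag{B7}
$$

*Proof* All expectations are conditional on $P_1$. The binomial distribution gives $\Pr(u_{(3)}>t)\le Ce^{-ct^2}$, also after deleting a location.

Given $P_j$ as well, both $M_j$ and $\sum_l\chi_l$ are sums of independent $[0,1]$-valued variables with bounded total mean. They therefore have bounded moments of every order. Now

$$
\Big(\sum_j\chi_jM_j^2\Big)^m\le\Big(\sum_l\chi_l\Big)^{m-1}\sum_j\chi_jM_j^{2m}.
$$

Conditioning on $P_j$ in the $j$-th term shows that all moments of $W$ are bounded.

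Suppose that one of the two logarithms in $T$ is at most $t\le1$. At least one of the two locations involved is some $P_k$ with $k\ne1$. Given the other locations, $P_k$ must lie in one of three annuli centered at $p$. Their radii are $e^{\pm t}$ times the three smallest distances from $p$ to the other locations. The expected total area of these annuli is at most $Ct/n$. Summing over $k$ shows that the event has probability at most $Ct$.

Hence $ET^4\le C$, and the Cauchy–Schwarz inequality proves the first claim. The second follows by symmetry. □

**Lemma 5** *For $Z=ISE_n$ or $Z=CV_n$,*

$$
E\sup_{2.9\le\alpha\le\infty}|Z(\alpha)-EZ(\alpha)|^2\le\frac{CQ_n}n .
$$

*Moreover, $|R_n(\alpha)-R_{n-1}(\alpha)|\le CQ_n^{1/2}/n$ for $2.9\le\alpha\le\infty$.*

*Proof* Take $a=2.8$ and $b=2.05$. Here $m$ denotes an absolute exponent that may increase from line to line. Put

$$
v_j=|f(P_j)-f(p)|,\qquad G=\sum_j\psi_jv_j,\qquad\Theta=\sum_j\psi_j^4\chi_j^{-3}v_j^4 .
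$$

Note that $\psi_j^4\chi_j^{-3}=(1+u_j)^{-5.05}$.

With $\ell_j=\log(u_j/u_{(1)})$, we have $\partial_\alpha w_j=w_j(\sum_lw_l\ell_l-\ell_j)$. For the nearest location $\ell_j=0$. For the others,

$$
w_j\ell_j\le\ell_je^{-(\alpha-a)\ell_j}W^a\psi_j\le C\alpha^{-1.1}\ell_j^{-1/10}W^a\psi_j\le C\alpha^{-1.1}TW^a\psi_j .
$$

Since $\sum_j\psi_j\le W$, it follows that $\alpha^{1.1}|\partial_\alpha w_j|\le CTW^m\psi_j$. This too survives the deletion of one location, because $T$ controls both of the first two gaps.

Let $F(p)$ stand for either $e(p)^2$ or, when $\alpha<\infty$, $\alpha^{1.1}\partial_\alpha\{e(p)^2\}$. By (B1),

$$
e^2-e_{-k}^2=w_k\{f(P_k)-f(p)-e_{-k}\}(e+e_{-k}).
$$

The bounds on the weights and on their derivatives therefore give

$$
|F|\le CTW^mG^2,\qquad|F-F_{-k}|\le CTW^m\psi_k(v_k+G)G .
$$

By Hölder's inequality,

$$
G^4\le W^3\Theta,\qquad\sum_kM_k\chi_k^{-1}\psi_k^2v_k^2\le(W\Theta)^{1/2},\qquad\sum_kM_k\chi_k^{-1}\psi_k^2\le W .
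$$

Consequently

$$
\Lambda(p):=F^2+\sum_kM_k\chi_k^{-1}(F-F_{-k})^2\le CT^2W^m\Theta ,
$$

and (B7) gives $\int_AE\Lambda\le CQ_n$ for both sample sizes.

We now use the Efron–Stein inequality: $\mathrm{Var}\,X\le\sum_kE(X-X_k)^2$ whenever $X_k$ does not depend on $P_k$ (Boucheron et al. 2013, Theorem 3.1).

For $X=\int_AF$, take $X_k=\int_AF_{-k}$. Since $\int_A\chi_k\,dp\le C/n$, the Cauchy–Schwarz inequality gives

$$
\sum_k(X-X_k)^2\le\frac Cn\int_A\Lambda .
$$

For $X=n^{-1}\sum_iF_{-i}(P_i)$, take $X_k=n^{-1}\sum_{i\ne k}F_{-i,-k}(P_i)$. Apply the Cauchy–Schwarz inequality with the weights $(1+\|P_i-P_k\|/h)^{-b}$, $i\ne k$. Their sum is at most the value of $M_k$ computed without any given $P_i$, $i\neq k$. Hence

$$
\sum_k(X-X_k)^2\le\frac2{n^2}\sum_i\Lambda_{-i}(P_i).
$$

In both cases $\sum_kE(X-X_k)^2\le CQ_n/n$. Thus

$$
\|Z-EZ\|_2\le C(Q_n/n)^{1/2},\qquad\|\partial_\alpha Z-E\,\partial_\alpha Z\|_2\le C\alpha^{-1.1}(Q_n/n)^{1/2}.
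$$

Integrating the derivative from 2.9 to $\infty$ and using Minkowski's inequality proves the first claim. Differentiation under the integrals is justified by the bound on $\partial_\alpha e$ in the proof of Lemma 3.

For the second claim, take $X=ISE_n$. By symmetry, $(R_n-R_{n-1})^2\le E(X-X_n)^2\le CQ_n/n^2$. □

*Proof of Proposition 2* By (B1) and $Ew_n=1/n$, we have $|R_n^{1/2}-R_{n-1}^{1/2}|\le n^{-1/2}$. For $\alpha\le2.9$ this is negligible, because $R_n\ge n^{-0.91}$. For $\alpha\ge2.9$, Lemmas 1 and 5 give $|R_n-R_{n-1}|\le C\omega_n^{1/2}/n=o(\omega_n)$, and then Lemma 2(b) gives $R_n\ge c\omega_n$. Therefore $R_{n-1}/R_n\to1$ uniformly on $[0,\infty]$, and

$$
R_n^*\ge\min(n^{-0.91},c\,\omega_n).\tag{B8}
$$

Let $Z=ISE_n$ or $Z=CV_n$. From Lemma 5 and the inequality $(x-y)_+\le x^2/(4y)$,

$$
E\sup_{\alpha\ge2.9}(|Z-EZ|-\varepsilon EZ)_+\le\frac{C}{\varepsilon}\,\frac{Q_n}{n\,\omega_n}.
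$$

The right side is $o(R_n^*)$, by Lemma 1 and (B8). Indeed, if $f\notin H^1$, then $Q_n/\omega_n$ is bounded and $nR_n^*\to\infty$. If $f\in H^1$, then $Q_n/\omega_n\to0$ and $nR_n^*\ge c$.

The bound of Lemma 3 is also $o(R_n^*)$. Since $R_{n-1}/R_n\to1$ uniformly and $\varepsilon$ is arbitrary, the variable

$$
\Delta_n=\max_{Z\in\{ISE_n,CV_n\}}\ \sup_{\alpha\in[0,\infty]}\big(|Z(\alpha)-R_n(\alpha)|-\varepsilon R_n(\alpha)\big)_+
$$

satisfies $E\Delta_n=o(R_n^*)$ for every $\varepsilon\in(0,1/2)$. This proves (7).

Comparing $CV_n$ at $\hat\alpha$ and at a minimizer of $R_n$ gives

$$
(1-\varepsilon)R_n(\hat\alpha)\le(1+\varepsilon)R_n^*+2\Delta_n .
$$

It follows that each of $R_n(\hat\alpha)$, $ISE_n(\hat\alpha)$, $CV_n(\hat\alpha)$ and $\min_\alpha ISE_n(\alpha)$ differs from $R_n^*$ by at most $C(\varepsilon R_n^*+\Delta_n)$. Their ratios to $R_n^*$ thus tend to one in mean, which proves (8) and (13).

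Finally, at $\alpha=\infty$, (B6) with $a=5$ gives $e^2\le W^5\sum_j(1+u_j)^{-5}v_j^2$. By (B7) and Lemma 1(a), $R_n^*\le R_n(\infty)\le C\omega_n$. This proves (9). □

## Appendix C

**Proposition 3** *Under the assumptions of Proposition 2, let $f\in H^1$. Then $nR_n(\alpha)\to\infty$ for $\alpha<3$, (10) holds for $\alpha\in(3,\infty]$, and (11) and (12) hold.*

*Proof* Let $L(p,r)$ be the length of $\{q\in A:\|q-p\|=r\}$. Let $\mu(p,r)$ and $\sigma^2(p,r)$ be the mean and the variance of $f(q)-f(p)$ for $q$ uniform on this set.

Given all the distances $d_j=\|P_j-p\|$, the locations are independent and uniform on the corresponding sets, and the weights are fixed. Therefore $R_n=R_n^v+R_n^b$, where

$$
R_n^v=\int_AE\sum_jw_j^2\sigma^2(p,d_j)\,dp,\qquad R_n^b=\int_AE\Big\{\sum_jw_j\mu(p,d_j)\Big\}^2dp .
$$

Extend $f$ to a function in $H^1(\mathbb R^2)$. The quotients $\{f(p+rz)-f(p)\}/r$, with $\|z\|=1$, are bounded in $L^2(dp\,dz)$. As $r\to0$ they converge in that space to $\langle\nabla f(p),z\rangle$. In particular, their squares are uniformly integrable, so the strip of width $r$ along the boundary of $A$ is negligible. It follows that

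$$
r^{-3}L\sigma^2\to\pi\|\nabla f\|^2,\qquad r^{-3}L\mu^2\to0\qquad\text{in }L^1(A),\tag{C1}
$$

and both functions have bounded $L^1$ norm for all $r>0$.

*Variance term.* Let $\alpha_n\to\alpha\in[3,\infty]$. Put $k_n(p,u)=E[w_1^2\mid d_1=hu]$, computed at $\alpha_n$. Then

$$
nR_n^v(\alpha_n)=\int_0^\infty u^3\int_Ak_n(p,u)\,\frac{L(p,hu)\,\sigma^2(p,hu)}{(hu)^3}\,dp\,du .
$$

By (B6) and Lemma 4, $k_n\le C(1+u)^{-5.6}$.

We use the standard local Poisson approximation (e.g., Penrose and Yukich 2003). For interior $p$, the points $(P_j-p)/h$ converge in distribution to a Poisson process $\Pi$ of unit intensity. For $t>u$, the locations with $u_j>t$ contribute at most $Cu^{2.9}t^{-0.9}$ to the mean of $1/w_1$. Hence

$$
k_n(p,u)\to k(u)=E\Big\{1+\sum_{z\in\Pi}(u/\|z\|)^\alpha\Big\}^{-2},
$$

with $k(u)=e^{-\pi u^2}$ when $\alpha=\infty$.

For finite $\alpha$, the identity $(1+x)^{-2}=\int_0^\infty te^{-t(1+x)}dt$ and the Laplace functional of $\Pi$ give

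$$
k(u)=\int_0^\infty te^{-t}\exp\{-\pi u^2\,\Gamma(1-2/\alpha)\,t^{2/\alpha}\}\,dt .
$$

The last expression also gives $k$ for $\alpha=\infty$. By (C1) and dominated convergence,

$$
nR_n^v(\alpha_n)\to\pi I_f\int_0^\infty u^3k(u)\,du=\frac{\Gamma(2-4/\alpha)}{2\pi\,\Gamma(1-2/\alpha)^2}\,I_f=\kappa(\alpha)I_f .\tag{C2}
$$

*Bias term.* For fixed $\alpha>3$, choose $3<a<\alpha$ and $2<b<3$ with $2a-b>4$. By (B6) and the Cauchy–Schwarz inequality,

$$
\Big\{\sum_jw_j\mu(p,d_j)\Big\}^2\le W^{2a+1}\sum_j\psi_j^2\chi_j^{-1}\mu(p,d_j)^2 .
$$

Then (B7), (C1) and dominated convergence give

$$
nR_n^b(\alpha)\le C\int_0^\infty\frac{u^3}{(1+u)^{2a-b}}\int_A\frac{L(p,hu)\,\mu(p,hu)^2}{(hu)^3}\,dp\,du\to0 .
$$

Together with (C2), this proves (10).

*The selected parameter.* The function $\kappa$ is continuous and strictly increasing on $[3,\infty]$. Letting $\alpha\downarrow3$ in (10) gives $\limsup_nnR_n^*\le\kappa(3)I_f$.

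Now take any sequence $\alpha_n\to\alpha\in[0,\infty]$. If $\alpha<3$, Lemma 2(a) gives $nR_n(\alpha_n)\to\infty$. If $\alpha\ge3$, (C2) gives $\liminf_nnR_n(\alpha_n)\ge\kappa(\alpha)I_f$. By compactness of $[0,\infty]$, it follows that $nR_n^*\to\kappa(3)I_f$ and that, for every $\varepsilon>0$,

$$
\liminf_n\ \inf_{|\alpha-3|\ge\varepsilon}R_n(\alpha)/R_n^*>1 .
$$

The proof of Proposition 2 showed that $R_n(\hat\alpha)/R_n^*\to1$ in mean. Hence $\hat\alpha\to3$ in probability. With (8), this proves (11), and also (12) for $\alpha\ne3$.

It remains to consider $\alpha=3$. In (B3), both $S$ and $\mathcal E$ depend only on the distances. So $e(p)$ may be replaced there by its conditional mean $\sum_jw_j\mu(p,d_j)$. For $\alpha=3$, the conditional mean of $S$ is $O(n^{3/2})$ and its conditional variance is $O(n^3)$. The Cauchy–Schwarz inequality and (B4) give

$$
c\le\|\mathcal Lf\|_2^2\le CnR_n^b(3).
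$$

By (C2), $\liminf_nnR_n(3)>\kappa(3)I_f$, which completes the proof of (12). □
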